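# Sharp thresholds for the convergence of the Gauss-Newton method in noisy complex phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal-norm Gauss-Newton method converges rapidly for complex phase retrieval from exact intensities. We ask whether it converges at all when the intensities are noisy. For $m$ Gaussian measurements in dimension $n$ with Poisson noise, there is a sharp threshold $m_*=n\log n/\theta$, where $\theta$ solves an explicit scalar equation. Between a constant multiple of $n$ and the threshold, the iteration fails to converge from almost every initial point. Above the threshold, the least squares estimator is attracting, and we determine the exact linear rate. A constant damping factor changes only the constant in $m_*$. For additive Gaussian noise of level $\sigma$, the threshold is $\sigma n\sqrt{2\log n}$. In both models, $O(n\log n)$ measurements give convergence from the spectral initialization. The failure under Poisson noise has no counterpart in real phase retrieval.

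**Keywords:** Complex phase retrieval, Minimal-norm Gauss-Newton, Poisson noise, Phase transition, Leave-many-out

## 1. Introduction

### 1.1. Problem setup

Let $x\in\mathbb C^n$ be a fixed unit vector, and let $a_1,\dots,a_m$ be standard complex Gaussian vectors. We observe independent pairs $(a_j,y_j)$ from one of the models

$$
\text{(P)}\quad \mu y_j\sim \mathrm{Poisson}\big(\mu|a_j^*x|^2\big),\qquad\qquad \text{(G)}\quad y_j=|a_j^*x|^2+\sigma\xi_j .
$$

Here $\mu,\sigma>0$ are fixed, and $\xi_j\sim\mathcal N(0,1)$ is independent of $a_j$. Up to scaling, (P) describes photon counts from a signal of energy $\mu$. The least squares estimator minimizes

$$
f(z)=\frac1{4m}\sum_{j=1}^m r_j(z)^2,\qquad r_j(z)=|a_j^*z|^2-y_j .
$$

The minimal-norm Gauss-Newton method with step size $\eta\in(0,1]$ is

$$
z_{k+1}=G_\eta(z_k):=z_k+\eta\,p(z_k), \tag{1}
$$

where $p(z)$ is the minimizer of least norm of $p\mapsto\sum_j\big(r_j(z)+2\Re(\overline{a_j^*z}\;a_j^*p)\big)^2$.

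Huang [1] proved that, for exact data and $m\gtrsim n\log^3n$, the iteration with $\eta=1$ converges to $x$ at an asymptotically quadratic rate. That paper suggests that $O(n)$ measurements may be enough. It also reports convergence under both (P) and (G) in experiments with $m=5n$.

With noise, the natural target is the minimizer of $f$. A bound on the distance to $x$ does not show that the iterates reach it. This leads to our question: *how many noisy measurements are needed for the Gauss-Newton iterates to have a limit?*

### 1.2. Related work

Gao and Xu [2] analyzed a resampled Gauss-Newton method for real signals and proposed the minimal-norm step for complex ones. A Levenberg-Marquardt variant is treated in [3]. The closest result for noisy data is due to Huang and Wang [4], who study (1) for coded diffraction patterns with entrywise small noise. They bound the limiting distance to $x$ by a multiple of the noise level, which does not decide whether the iterates converge. The error of the least squares estimator itself is studied in [5, 6].

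It is classical that a large residual can make a minimizer repel the Gauss-Newton iteration, and that the local rate is given by a generalized eigenvalue problem [7, 8]. Our task is to solve this eigenvalue problem at every candidate limit of a high-dimensional random instance. A related effect was found by Liu, Wang and Wu [9]. For real noiseless data with $m=o(n\log n)$, one extreme sample destroys convexity near $x$. The instability studied here occurs at the minimizer itself, and it comes from an excess of positive curvature.

We borrow several ideas. Locating second-order critical points through moments follows [10, 11]. Splitting off a few exceptional measurements by a bound uniform over subsets is also done in [4]. The relation between a residual and its leave-one-out prediction goes back to El Karoui et al. [12], and leave-one-out arguments for phase retrieval appear in [13, 1]. The passage from unstable fixed points to a null set of initial points follows [14].

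### 1.3. Our contributions

We find the convergence threshold, with its constant, for both noise models. For Poisson noise we also find the exact local rate. To our knowledge, neither the thresholds nor the failure below them has been identified before.

The mechanism is as follows. Rotating the phase of a single coordinate $a_j^*z$ does not change the $j$-th intensity. That measurement therefore contributes nothing to the Gauss-Newton matrix in this direction, while the other measurements contribute about $1$. The Hessian has the additional term $r_jn/m$. Hence a single residual larger than $m/n$ makes the full step overshoot by more than a factor of two.

To locate the threshold we need the extreme residuals of a nonconvex estimator. We show that each is governed by a cubic equation. The proof leaves out all small subsets of the data at once, which keeps it valid down to $m=Cn$.

### 1.4. Notations

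We regard $\mathbb C^n$ as a real space with inner product $\langle u,v\rangle=\Re(u^*v)$. Put

$$
\operatorname{dist}(z,w)=\min_{\phi}\|z-e^{i\phi}w\|,\qquad \mathcal H_z=\{v:\Im(z^*v)=0\}.
$$

The matrix $A$ has rows $a_j^*$. A subscript $I\subset\{1,\dots,m\}$ selects rows or entries. On a sum over measurements it restricts the sum, keeping the factor $1/m$. We write

$$
\lambda=\frac mn,\qquad b_j=a_j^*x,\qquad E_j=1+|b_j|^2+|y_j|,\qquad \kappa_j(z)=\frac{r_j(z)}{\lambda},\qquad \psi(k)=k\log\frac{em}{k},
$$

with $\psi(0)=0$. Constants $C$ may depend on fixed parameters such as $\mu,\sigma,\eta,\epsilon$.

### 1.5. Organization

Section 2 contains deterministic facts about the iteration. Section 3 states the main results, and Section 4 derives them from a sequence of lemmas. Section 5 discusses what remains open. The lemmas are proved in Appendix A, using probabilistic estimates collected in Appendix B.

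## 2. The Gauss-Newton Method

With $t=Az$, define

$$
M(z)=\frac1m\sum_j|t_j|^2a_ja_j^*,\qquad Y=\frac1m\sum_jy_ja_ja_j^*,\qquad S(z)=M(z)-Y,
$$

$$
B(z)v=\frac2m\sum_j\Re(\bar t_j\,a_j^*v)\,t_ja_j .
$$

The gradient of $f$ is $S(z)z$, its Hessian is $B(z)+S(z)$, and $p(z)=-B(z)^\dagger S(z)z$. A critical point is called *second-order* if $B+S\succeq0$ there.

Throughout, $n\ge2$ and $m\ge4n-4$. Almost surely, $|Az|$ then determines every $z$ up to a phase [15]. It follows that $\ker B(z)=\mathbb R\,iz$ for every $z\ne0$. Indeed, $B(z)v=0$ gives $|A(z+v)|=|A(z-v)|$, and hence $zv^*+vz^*=0$.

Let $z\neq0$ be a critical point. Both $B(z)$ and $S(z)$ annihilate $iz$. Denote by $\nu_-(z)$ and $\nu_+(z)$ the minimum and maximum of $\langle v,S(z)v\rangle/\langle v,B(z)v\rangle$ on $\mathcal H_z\setminus\{0\}$. The derivative of $G_\eta$ at $z$ is $\mathrm{Id}-\eta B^\dagger(B+S)$. On $\mathcal H_z$ its spectral radius is

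$$
\varrho(z)=\max_\pm\big|1-\eta\,(1+\nu_\pm(z))\big| . \tag{2}
$$

We call $z$ *attracting* if $\varrho(z)<1$. All nearby initial points then converge to $z$ up to a phase, with worst-case asymptotic factor $\varrho(z)$ [8, §10.1]. We call $z$ *stable* if $\varrho(z)\le1$, that is, if

$$
-1\le\nu_-(z)\le\nu_+(z)\le 2/\eta-1 .
$$

A stable critical point is second-order. Let $\mathcal C_\eta$ be the set of initial points for which $\operatorname{dist}(z_k,z_*)\to0$ for some $z_*\in\mathbb C^n$.

**Lemma 2.1.** *If $Y$ is invertible and no nonzero critical point is stable, then $\mathcal C_\eta$ has Lebesgue measure zero.*

*Proof.* Since $B(z)z=2M(z)z$, we have

$$
G_\eta(z)=(1-\eta/2)z+\eta B(z)^\dagger Yz .
$$

On $\mathbb C^n\setminus\{0\}$ the last term is real analytic and homogeneous of degree $-1$. It does not vanish, because $0\ne Yz\in\mathcal H_z$. Thus $\|G_\eta(z)\|\to\infty$ as $z\to0$, and an orbit can converge to $0$ only by hitting it. Moreover, $DG_\eta\to(1-\eta/2)\mathrm{Id}$ at infinity. So $\det DG_\eta$ vanishes only on a null set, and preimages of null sets are null. In particular, almost no orbit hits $0$.

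The map $G_\eta$ commutes with phase rotations, so we pass to the quotient by them. A nonzero limit $z_*$ satisfies $G_\eta(z_*)=e^{i\phi}z_*$. The step lies in $\mathcal H_{z_*}$, so $e^{i\phi}=\pm1$. If the sign is $+$, then $z_*$ is critical and not stable. If the sign is $-$, then for $s>0$

$$
G_\eta(sz_*)=\big((1-\eta/2)s-(2-\eta/2)/s\big)z_*,
$$

and the coefficient has derivative $3-\eta>1$ at $s=1$. In both cases the derivative of the quotient map has an eigenvalue of modulus larger than one.

Split the tangent space into the spectral subspaces for modulus $>1$ and modulus $\le1$, with adapted norms, and take a small convex chart. Suppose the difference of two points of the chart has a larger component in the first subspace than in the second. Then so does the difference of their images, and that component grows by a fixed factor larger than one. Hence the points whose orbits never leave the chart lie on a Lipschitz graph of positive codimension.

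Countably many such charts cover all possible nonzero limits. Each orbit with such a limit eventually stays in one of them. Taking preimages finishes the proof. $\square$

The complex structure gives a simple necessary condition for stability, in terms of the matrix used for spectral initialization.

**Lemma 2.2.** *Let $\eta=1$. If there is a stable critical point, then $Y\succeq0$.*

*Proof.* Stability gives $S\preceq B$ on all of $\mathbb C^n$. Add this inequality at $v$ and at $iv$. Since $\langle v,Bv\rangle+\langle iv,B(iv)\rangle=2v^*Mv$, we obtain $M-Y\preceq M$. $\square$

**Remark 2.3.** In the real problem $B=2M$. For nonnegative data we then have $S\preceq B/2$, so every local minimizer with a nonsingular Hessian is attracting. This holds for every design and every sample size.

## 3. Main results

For $\kappa>-1$ with $\kappa\ne0$, let $\theta(\kappa)$ be the unique solution, having the sign of $\kappa$, of

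$$
\frac{\theta}{(1+\kappa)^2}=1+\mu\big(1-e^{-\theta/\mu}\big).
$$

Set $J(\kappa)=\kappa\,\theta(\kappa)$ and $J(0)=0$. By Lemma B.3, $J$ is continuous. It decreases strictly from $\infty$ to $0$ on $(-1,0]$ and increases strictly to $\infty$ on $[0,\infty)$.

**Theorem 3.1.** *Assume (P). Fix $\eta\in(0,1]$ and $\epsilon\in(0,1)$, and put*

$$
m_*=\frac{n\log n}{J(2/\eta-1)} .
$$

*(a) There is a constant $C$ such that, if $Cn\le m\le(1-\epsilon)m_*$, then with probability at least $1-C/n$ the set $\mathcal C_\eta$ has Lebesgue measure zero.*

*(b) If $(1+\epsilon)m_*\le m\le n^2$, then with probability tending to one the minimizer $\hat z$ of $f$ is its only second-order critical point up to a phase, and $\hat z$ is attracting.*

**Theorem 3.2.** *Assume (P), $m\le n^2$ and $m/(n\log n)\to\alpha\in(0,\infty]$. Let $\kappa_-\le0\le\kappa_+$ solve $J(\kappa_\pm)=1/\alpha$. With probability tending to one, $\hat z$ is the only second-order critical point up to a phase. Moreover, in probability,*

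$$
\nu_\pm(\hat z)\to\kappa_\pm,\qquad \varrho(\hat z)\to\max_\pm|1-\eta(1+\kappa_\pm)| .
$$

**Theorem 3.3.** *Assume (G) and $\eta=1$. Fix $\epsilon\in(0,1)$, and put $m_*=\sigma n\sqrt{2\log n}$. Each of the following holds with probability tending to one.*

*(a) If $4n-4\le m\le(1-\epsilon)m_*$, then $\mathcal C_1$ has Lebesgue measure zero.*

*(b) If $(1+\epsilon)m_*\le m\le n^2$, then $\hat z$ is the only second-order critical point up to a phase, and it is attracting.*

The last theorem concerns the complete algorithm of [1]. Its initial point is $z_0=\sqrt{\ell_1/2}\,v_1$, where $\ell_1$ is the largest eigenvalue of $Y$ and $v_1$ is a corresponding unit eigenvector.

**Theorem 3.4.** *Assume (P) or (G). There are constants $C,\delta>0$ such that, if $Cn\log n\le m\le n^2$, then with probability at least $1-C/n$,*

$$
\operatorname{dist}(G_1(z),\hat z)\le\tfrac23\operatorname{dist}(z,\hat z)\qquad\text{whenever}\quad\operatorname{dist}(z,\hat z)\le\delta,
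$$

*and $\operatorname{dist}(z_0,\hat z)\le\delta$.*

**Remark 3.5.** For full steps under (P), we have $m_*=n\log n/\theta$ with $\theta=4+4\mu(1-e^{-\theta/\mu})$. This gives $4+3.92\mu<\theta<4+4\mu$. By Theorems 3.1 and 3.4, $n\log n$ is the exact order of the sample size needed for convergence under Poisson noise. No constant damping factor lowers this order.

**Remark 3.6.** The negative statements cover almost every initial point, however close to the minimizer. They do not conflict with the iteration plots in [1]. Those have $\mu\approx10^3$ or $\sigma\approx10^{-4}$ in our normalization, and $m=5n$ is then far above both threshold formulas.

## 4. Convergence analysis

Except in the proof of Theorem 3.3(a), we work along an arbitrary sequence of sizes with

$$
n\to\infty,\qquad\lambda\to\infty,\qquad m\le n^2 .
$$

"With high probability" means with probability $1-O(1/n)$. Each $o(1)$ is bounded by a deterministic null sequence, uniformly in all vectors and index sets involved. A vector is *near $x$* if it lies within $\delta_n$ of $x$, where $\delta_n\to0$ is any prescribed sequence. All lemmas are understood on the event of Lemma B.1.

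Put $N=\lfloor n/\sqrt\lambda\rfloor$, so that $\psi(2N)=o(n)$. We say that a set $I$ *covers* $z$ if

$$
|I|\le2N\qquad\text{and}\qquad E_j+|a_j^*z|^2\le\lambda^{3/4}\quad\text{for all }j\notin I .
$$

Let $z,z'$ be near $x$. By Lemma B.1(a), the sum of $E_j+|a_j^*z|^2+|a_j^*z'|^2$ over any $N$ indices is $O(n)=o(N\lambda^{3/4})$. So fewer than $N$ of these numbers exceed $\lambda^{3/4}$. Consequently, any set of at most $N$ indices is contained in a set that covers both $z$ and $z'$.

### 4.1. Reduction to individual residuals

The population Gauss-Newton operator at $x$ is $H_0v=v+(x^*v+2\,\overline{x^*v})\,x$. It satisfies

$$
x^*H_0v=4\Re(x^*v),\qquad \langle v,H_0v\rangle=\|v\|^2+3(\Re\, x^*v)^2-(\Im\, x^*v)^2 . \tag{3}
$$

Outside a covering set, the data behave as in the population.

**Lemma 4.1.** *If $z$ is near $x$ and $I$ covers $z$, then $S_{I^c}(z)=o(1)$ and $B_{I^c}(z)=H_0+o(1)$ in operator norm.*

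*Proof.* See Section A.1. $\square$

The measurements inside a covering set are almost orthogonal, so their equations decouple.

**Lemma 4.2.** *Let $z,z'$ be near $x$ and covered by $I$. Suppose that $p\in\mathbb C^n$ and $u\in\mathbb C^I$ satisfy*

$$
S_{I^c}(z)z-S_{I^c}(z')z'+B_{I^c}(z)p+\tfrac1nA_I^*u=0 .
$$

*Put $d=z-z'+p$ and $\Delta=\|z-z'\|+\|p\|$. If $\Im(x^*d)=o(\Delta)$, then*

$$
\|A_Id+u\|=o(\sqrt n\,\Delta),\qquad \|A_Id\|=\sqrt n\,\big(\|d\|+o(\Delta)\big).
$$

**Lemma 4.3.** *At every critical point $z$ near $x$,*

$$
\nu_+(z)=(1+o(1))\max_j\kappa_j(z)+o(1),\qquad \nu_-(z)=(1+o(1))\min_j\kappa_j(z)+o(1).
$$

*Proof.* See Section A.2 for both lemmas. $\square$

### 4.2. Leave-many-out estimators

Very negative residuals can make a minimizer sensitive to the removal of data, so we first clip them. Fix $c\in(0,1)$, and define the convex function $\ell$ by $\ell(0)=0$ and $\ell'(r)=\max(r,-c\lambda)$. For $|T|\le N$, choose

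$$
z^T\in\operatorname*{argmin}_z\sum_{j\notin T}\ell(r_j(z)),\qquad x^*z^T\ge0,
$$

as a measurable function of the data outside $T$. For the full sample write

$$
\tilde z=z^\emptyset,\qquad\tilde t=A\tilde z,\qquad\tilde\kappa_j=\max(\kappa_j(\tilde z),-c),\qquad h_j=(1+\tilde\kappa_j)\tilde t_j,\qquad P=\{j:\tilde\kappa_j=-c\}.
$$

**Lemma 4.4.** *Every $z^T$, and every second-order critical point of $f$, satisfies $\operatorname{dist}(z,x)=o(1)$.*

*Proof.* See Section A.3. $\square$

**Lemma 4.5.** *With high probability, for all $T$ with $1\le|T|\le N$,*

$$
\|h_T-A_Tz^T\|=o(\|A_Tz^T\|),\qquad\|h_T-b_T\|^2=o(\psi(|T|)).
$$

*Proof.* See Section A.4. $\square$

For $j\notin P$ we have $(1+\tilde\kappa_j)^2(y_j+\lambda\tilde\kappa_j)=|h_j|^2$. Lemma 4.5 lets us replace $h_j$ by $b_j$, which gives the cubic equation mentioned in the introduction. We use it in the following form. For $\kappa>-c$,

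$$
\tilde\kappa_j\ge\kappa\quad\Longleftrightarrow\quad\frac{|h_j|^2}{(1+\kappa)^2}-y_j\ge\kappa\lambda . \tag{4}
$$

Indeed, if $\tilde\kappa_j\ge\kappa$, then $|h_j|^2/(1+\kappa)^2\ge|\tilde t_j|^2\ge y_j+\kappa\lambda$. Otherwise $|h_j|^2/(1+\kappa)^2\le|\tilde t_j|^2<y_j+\kappa\lambda$.

The next lemma transfers information from $\tilde z$ to the original loss.

**Lemma 4.6.** *Every second-order critical point $z$ of $f$ with $x^*z\ge0$ satisfies*

$$
\frac{1-c}2\,n\|z-\tilde z\|^2+\lambda\sum_{j:\ \tilde\kappa_j\ge1}\big(\tilde\kappa_j-\kappa_j(z)\big)^2\le\sum_{j\in P}E_j .
$$

*In particular, if $P=\emptyset$, then $\tilde z$ minimizes $f$ and is its only second-order critical point up to a phase.*

*Proof.* See Section A.5. $\square$

### 4.3. The extreme residuals

For $\kappa>0$ let $\mathcal N(\kappa)=\#\{j:\tilde\kappa_j\ge\kappa\}$. For $-c<\kappa<0$ let $\mathcal N(\kappa)=\#\{j:\tilde\kappa_j<\kappa\}$.

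**Lemma 4.7.** *Assume (P). Fix such a $\kappa$, and fix $0<\beta<J(\kappa)<\beta'$.*

*(i) With high probability, $\mathcal N(\kappa)\le me^{-\beta\lambda}+C\log n$.*

*(ii) If $me^{-\beta\lambda}\le1$, then $\mathcal N(\kappa)=0$ with probability tending to one.*

*(iii) If $me^{-\beta'\lambda}\ge\log^2n$, then $\mathcal N(\kappa)\ge me^{-\beta'\lambda}$ with high probability.*

*Proof.* See Section A.6. $\square$

**Lemma 4.8.** *Assume (G) and $\lambda\ge(1+\epsilon)\sigma\sqrt{2\log n}$. Put $k=(1+\epsilon/2)/(1+\epsilon)$ and take $c\in(k,1)$. Then $\max_j|\tilde\kappa_j|\le k$ with probability tending to one.*

*Proof.* See Section A.7. $\square$

### 4.4. Proofs of the theorems

*Proof of Theorem 3.1(a).* It suffices to bound the failure probability by $O(1/n)$ along every sequence with $n,\lambda\to\infty$ and $m\le(1-\epsilon)m_*$. Indeed, if no constant $C$ worked, there would be such a sequence along which $n$ times the failure probability diverges.

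Let $\kappa_0=2/\eta-1\ge1$. Choose $\kappa_1>\kappa_0$ and $\beta'$ with

$$
J(\kappa_1)<\beta'<J(\kappa_0)/(1-\epsilon).
$$

Then $D:=me^{-\beta'\lambda}$ is at least a fixed positive power of $n$. Next choose $0<c_0<c<1$ with $J(-c_0)>\beta'+1$. By Lemma 4.7, with high probability,

$$
\mathcal N(\kappa_1)\ge D,\qquad|P|\le\mathcal N(-c_0)\le e^{-\lambda}D+C\log n .
$$

The function $\psi$ is increasing and subadditive on $[0,m]$. Lemma B.1(a) therefore gives

$$
\sum_{j\in P}E_j\le C\psi(|P|)\le C\lambda e^{-\lambda}D+C\log^2n=o(\lambda D).
$$

Suppose that $z$ is a stable critical point, with its phase chosen so that $x^*z\ge0$. It is near $x$ by Lemma 4.4. By Lemma 4.3, $\kappa_j(z)\le\kappa_0+o(1)$ for all $j$. Lemma 4.6 now yields

$$
\lambda D\,(\kappa_1-\kappa_0-o(1))^2\le o(\lambda D),
$$

a contradiction. So there is no stable critical point.

Finally, $\mathbb P(y_j>0)=\mu/(1+\mu)$, so with high probability at least $n$ counts are positive. Almost surely any $n$ of the $a_j$ are linearly independent. Hence $Y$ is invertible, and Lemma 2.1 applies. $\square$

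*Proof of Theorems 3.2 and 3.1(b).* Choose $c\in(|\kappa_-|,1)$. If $J(\kappa)>1/\alpha$, Lemma 4.7(ii) gives $\mathcal N(\kappa)=0$ with probability tending to one. If $J(\kappa)<1/\alpha$, Lemma 4.7(iii) gives $\mathcal N(\kappa)>0$ with high probability. Hence, in probability,

$$
\max_j\tilde\kappa_j\to\kappa_+,\qquad\min_j\tilde\kappa_j\to\kappa_- .
$$

In particular, $P=\emptyset$ with probability tending to one. Lemmas 4.6 and 4.3, together with (2), prove Theorem 3.2.

Since $\kappa_->-1$, the limit of $\varrho(\hat z)$ is less than one exactly when $\kappa_+<2/\eta-1$. This is equivalent to $\alpha>1/J(2/\eta-1)$. Theorem 3.1(b) follows by passing to subsequences along which $m/(n\log n)$ converges in $(0,\infty]$. $\square$

*Proof of Theorem 3.3.* Part (b) follows from Lemmas 4.8, 4.6 and 4.3, which give $\varrho(\hat z)\le k+o(1)$.

For (a), let $j$ minimize $y_j$. A constant fraction of the indices have $|b_i|\le1$. Taking the smallest $\xi_i$ among them gives

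$$
y_j\le-(1-o(1))\,\sigma\sqrt{2\log n}
$$

with probability tending to one. Let $v$ be the normalized projection of $a_j$ onto the complex orthogonal complement of $x$.

The projections of the $a_i$ onto this complement are independent of all the pairs $(b_i,y_i)$. Hence $|a_j^*v|^2/n\to1$ in probability. Given $a_j$ and all these pairs, the variables $|a_i^*v|^2$ for $i\ne j$ are independent standard exponentials. By Chebyshev's inequality, $\frac1m\sum_{i\ne j}y_i|a_i^*v|^2\to1$ in probability. Therefore, with probability tending to one,

$$
v^*Yv\le1+o(1)-\frac{1-o(1)}{1-\epsilon}<0 .
$$

By Lemma 2.2 there is no stable critical point. Given $A$, the determinant of $Y$ is a nonzero polynomial in $y$, so $Y$ is almost surely invertible. Lemma 2.1 applies. $\square$

*Proof of Theorem 3.4.* We show that along any sequence with $\lambda/\log n\to\infty$, with high probability, the contraction factor is at most $\frac12+o(1)$ at all $z$ with $\operatorname{dist}(z,\hat z)=o(1)$. We also show that $\operatorname{dist}(z_0,\hat z)=o(1)$. The contradiction argument that opens the proof of Theorem 3.1(a), applied with $\delta=1/C$, turns the first statement into the stated contraction. With $\delta$ fixed, the same argument and a larger $C$ give the claim about $z_0$.

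Take $c=1/2$. By Lemma B.1(a) and Lemma 4.5 for singletons, $E_j$ and $|h_j|^2$ are $O(\log m)=o(\lambda)$. Since $|\tilde t_j|\le2|h_j|$, we get $|\tilde t_j|^2=o(\lambda)$ and $\tilde\kappa_j=o(1)$. Thus $P=\emptyset$, and we may take $\hat z=\tilde z$. Lemmas B.1(b) and B.2 give $Y=\mathrm{Id}+xx^*+o(1)$. This proves the claim about $z_0$.

Choose the phase of $z$ so that $\|z-\hat z\|=\operatorname{dist}(z,\hat z)$. Let $I$ cover both points, and put

$$
p=p(z),\qquad d=z+p-\hat z,\qquad t=Az,\qquad e=t-\tilde t,\qquad w=Ad .
$$

The linearized residual is

$$
r_j(z)+2\Re(\bar t_j\,a_j^*p)=\lambda\tilde\kappa_j-|e_j|^2+2\Re(\bar t_jw_j).
$$

Subtract $S(\hat z)\hat z=0$ from $S(z)z+B(z)p=0$. This gives the equation in Lemma 4.2, with

$$
u_j=\tilde\kappa_je_j-\frac{|e_j|^2t_j}\lambda+\frac2\lambda\Re(\bar t_jw_j)\,t_j .
$$

The condition $\Im(x^*d)=o(\Delta)$ holds because $z-\hat z\in\mathcal H_{\hat z}$ and $p\in\mathcal H_z$.

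The map $w_j\mapsto w_j+\frac2\lambda\Re(\bar t_jw_j)t_j$ is symmetric on $\mathbb R^2$. It has eigenvalue $1+2|t_j|^2/\lambda$ along $t_j$, and its other eigenvalue is $1$. Inverting it and using $|e_j|\le|t_j|+o(\sqrt\lambda)$, we find

$$
|w_j|\le\Big(\frac{|t_j|\,|e_j|}{\lambda+2|t_j|^2}+|\tilde\kappa_j|\Big)|e_j|+|w_j+u_j|\le\big(\tfrac12+o(1)\big)|e_j|+|w_j+u_j| .
$$

Take norms over $I$, and apply Lemma 4.2 and $\|A_I\|\le(1+o(1))\sqrt n$. We obtain

$$
\|d\|\le(\tfrac12+o(1))\|z-\hat z\|+o(\Delta).
$$

Since $\Delta\le2\|z-\hat z\|+\|d\|$, the proof is complete. $\square$

## 5. Discussions

Under either noise model, the local behavior of the complex Gauss-Newton method is decided by the extreme residuals. This gives sharp thresholds at superlinear sample sizes.

Three questions remain. First, between $m_*$ and $Cn\log n$ we prove attraction but do not estimate the basin. Second, below the threshold we do not describe the limit set of the iterates. Failure to converge does not mean that they are far from $x$, and the multiplier crossing $-1$ suggests oscillations of period two. Finally, Lemmas 2.1 and 2.2 hold for every injective design, and it would be interesting to find the corresponding thresholds for coded diffraction patterns.

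## Appendix A: Proofs of Technical Results

### A.1. Proof of Lemma 4.1

We first consider the operators at $x$. By (8), the set $U_0$ of Lemma B.1(b) differs from $I^c$ in $o(m)$ indices. On those indices $E_j\le\lambda^{3/4}$. Lemma B.2 and (8) therefore allow us to replace $U_0$ by $I^c$:

$$
S_{I^c}(x)=o(1),\qquad B_{I^c}(x)=H_0+o(1).
$$

Next let $t=Az$, $D_j=|t_j-b_j|$ and $X^2=\frac1m\sum_{j\notin I}D_j^4$. Outside $I$ we have $D_j^2\le2\lambda^{3/4}$. By Lemma B.2,

$$
X^2\le\|z-x\|^2\,\Big\|\frac1m\sum_{j\notin I}D_j^2a_ja_j^*\Big\|\le o(1)\,(1+X),
$$

so $X=o(1)$.

Both $\big||t_j|^2-|b_j|^2\big|$ and $|t_j^2-b_j^2|$ are at most $w_j=D_j^2+2|b_j|D_j$. Outside $I$ these weights are $O(\lambda^{3/4})$, and $\frac1m\sum_{j\notin I}w_j^2=O(X^2+X)=o(1)$. Since

$$
B(z)v=\frac1m\sum_j\big(|t_j|^2a_j^*v+t_j^2\,\overline{a_j^*v}\big)a_j,
$$

Lemma B.2 shows that $S_{I^c}$ and $B_{I^c}$ both change by $o(1)$ between $x$ and $z$. $\square$

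### A.2. Proofs of Lemmas 4.2 and 4.3

For Lemma 4.2, note that $I$ covers the whole segment from $z'$ to $z$. Integrate $B_{I^c}+S_{I^c}$ along this segment and use Lemma 4.1. This gives

$$
H_0d+\tfrac1nA_I^*u=o(\Delta).
$$

Since $A_IA_I^*=n(\mathrm{Id}+o(1))$, it follows that $\|u\|=O(\sqrt n\Delta)$. Also $\|A_Ix\|^2\le C\psi(2N)=o(n)$. Multiplying by $x^*$ and using (3), we get $\Re(x^*d)=o(\Delta)$. Hence $x^*d=o(\Delta)$, and

$$
d=-\tfrac1nA_I^*u+o(\Delta).
$$

Applying $A_I$ proves the first claim. Taking norms gives $\sqrt n\|d\|=\|u\|+o(\sqrt n\Delta)$, which proves the second.

For Lemma 4.3, let $I$ cover $z$, and let $v\in\mathcal H_z$ be a unit vector. By Lemma 4.1, (3) and $B_I\succeq0$,

$$
\langle v,Bv\rangle\ge1-o(1),\qquad\langle v,Sv\rangle=\frac1n\sum_{j\in I}\kappa_j(z)|a_j^*v|^2+o(1).
$$

We have $\|A_I\|^2\le(1+o(1))n$, and $\kappa_j(z)=o(1)$ outside $I$. This gives the upper bound on $\nu_+$ and the lower bound on $\nu_-$.

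Conversely, fix $j$ and choose a covering set $I\ni j$. Let $\omega$ be the phase of $a_j^*z$, chosen arbitrarily if $a_j^*z=0$. Let $v$ be the vector of least norm satisfying

$$
a_j^*v=i\omega\sqrt n,\qquad a_l^*v=0\quad\text{for }l\in I\setminus\{j\}.
$$

Then $\|v\|=1+o(1)$, $x^*v=o(1)$ and $B_I(z)v=0$. Thus $\langle v,Bv\rangle=1+o(1)$ and $\langle v,Sv\rangle=\kappa_j(z)+o(1)$. Projecting $v$ onto $\mathcal H_z$ changes neither form. $\square$

### A.3. Proof of Lemma 4.4

Let $z=z^T$ and $t=Az$. Since $\ell'$ is $1$-Lipschitz,

$$
\ell(r')\le\ell(r)+\ell'(r)(r'-r)+\tfrac12(r'-r)^2 .
$$

It follows that $z$ also minimizes $w\mapsto\sum_{j\notin T}(|a_j^*w|^2-y_j')^2$, where $y_j'=\min(y_j,|t_j|^2+c\lambda)$. Here $|y_j'|\le|y_j|$, and $y_j'=y_j$ for all but $o(m)$ indices. So it suffices to treat a second-order critical point of a loss of this form. The case $T=\emptyset$, $y'=y$ covers $f$.

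Write $[\,\cdot\,]$ for $\frac1m\sum_{j\notin T}$. Test the gradient against $z$ and $x$, and add the Hessian forms at $x$ and $ix$. This gives

$$
[\,|t|^4]=[\,y'|t|^2],\qquad[\,|t|^2t\bar b\,]=[\,y't\bar b\,],\qquad2[\,|t|^2|b|^2]\ge[\,y'|b|^2]. \tag{5}
$$

The first identity and the Cauchy-Schwarz inequality give $[\,|t|^4]\le[\,y^2]=O(1)$. By Lemma B.1(a), $\|z\|^2\le2[\,|t|^2]=O(1)$. Hence Lemma B.1(c) applies.

We compare the averages in (5) with their truncated versions. The truncated terms in $T$ contribute at most $K^4N/m=o(1)$. Let $U$ be the set of $j\notin T$ at which a truncation is active or $y_j'\ne y_j$. By Markov's inequality, $|U|=o(m)$. By Hölder's inequality and (8), a monomial of degree $d\le3$ in $t$ contributes on $U$ at most

$$
[\,|t|^4]^{d/4}\Big(\frac1m\sum_{j\in U}E_j^2\Big)^{1-d/4}=o(1).
$$

For the remaining monomial $|t|^4$, truncation can only lower the average.

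Put $R=\|z\|^2$, and choose the phase so that $q=x^*z\ge0$. Inserting the Gaussian moments into (5) gives

$$
2R^2\le R+q^2+o(1),\qquad q(R-1)=o(1),\qquad R+q^2\ge1-o(1).
$$

A limit point of $(R,q)$ cannot have $q=0$, since then $R\le\frac12$ and $R\ge1$. So it has $R=1$. The first inequality and $q^2\le R$ then give $q=1$. Therefore $\|z-x\|^2=R+1-2q=o(1)$. $\square$

### A.4. Proof of Lemma 4.5

For real $\kappa,\kappa'$ and complex $t,t'$, set $h=(1+\kappa)t$ and $h'=(1+\kappa')t'$. Then

$$
\Re\big(\overline{(t-t')}(h-h')\big)=\Big(1+\frac{\kappa+\kappa'}2\Big)|t-t'|^2+\frac12(\kappa-\kappa')\big(|t|^2-|t'|^2\big). \tag{6}
$$

Let $t'=Az^T$. Put $\kappa_j'=0$ on $T$ and $\kappa_j'=\max(\kappa_j(z^T),-c)$ elsewhere, and let $h_j'=(1+\kappa_j')t_j'$. Let $I\supset T$ cover $\tilde z$ and $z^T$. No clipping occurs outside $I$.

Subtract the two optimality conditions, and apply Lemma 4.2 with $p=0$ and $u_j=\tilde\kappa_j\tilde t_j-\kappa_j't_j'$. We obtain

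$$
\|h_I-h_I'\|=o(\|\tilde t_I-t_I'\|). \tag{7}
$$

For $j\notin T$ the last term of (6) is nonnegative, so $|\tilde t_j-t_j'|\le|h_j-h_j'|/(1-c)$. For $j\in T$ we have $h_j'=t_j'$ and $|\tilde t_j|\le|h_j|/(1-c)$. Together these give

$$
\|\tilde t_I-t_I'\|\le C\|h_I-h_I'\|+C\|t_T'\| .
$$

With (7), this proves the first claim.

The vector $z^T$ is independent of $A_T$. So $\|A_T(z^T-x)\|^2$ is $\|z^T-x\|^2$ times a sum of $|T|$ independent standard exponentials. That sum exceeds $C\psi(|T|)$ with probability at most $e^{-4\psi(|T|)}$. There are at most $e^{\psi(k)}$ sets of size $k$, and $\psi(k)\ge\log m$. Thus, with high probability and for all $T$ at once, Lemma 4.4 gives

$$
\|t_T'-b_T\|^2=o(\psi(|T|)).
$$

Since $\|b_T\|^2\le C\psi(|T|)$, the second claim follows from the first. $\square$

### A.5. Proof of Lemma 4.6

Write $t=Az$ and $\kappa_j=\kappa_j(z)$. By Lemmas 4.4 and 4.3, $\kappa_j\ge-1-o(1)$ for all $j$. Let $I$ cover $z$ and $\tilde z$, and put $h_j'=(1+\kappa_j)t_j$. As in (7), Lemma 4.2 gives

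$$
\|h_I-h_I'\|=o(\|\tilde t_I-t_I\|),\qquad\|\tilde t_I-t_I\|^2=(1+o(1))\,n\|\tilde z-z\|^2 .
$$

Summing (6) over $I$ and multiplying by two, we obtain

$$
(1-c-o(1))\,n\|\tilde z-z\|^2+\sum_{j\in I}(\tilde\kappa_j-\kappa_j)\big(|\tilde t_j|^2-|t_j|^2\big)\le0 .
$$

There are three cases for the summand.

- If $j\notin P$, it equals $\lambda(\tilde\kappa_j-\kappa_j)^2$.
- If $j\in P$ and $\kappa_j\ge-c$, both factors are nonpositive.
- If $j\in P$ and $\kappa_j<-c$, then $0<\tilde\kappa_j-\kappa_j\le1$ and $|t_j|^2\le y_j$. The summand is at least $-E_j$.

Every $j$ with $\tilde\kappa_j\ge1$ lies in $I\setminus P$, so the inequality follows. If $P=\emptyset$, it forces $z=\tilde z$. This applies in particular to a global minimizer of $f$. $\square$

### A.6. Proof of Lemma 4.7

Fix a small $\tau>0$, and let $Q$ be the number of indices with $|h_j-b_j|>\tau\sqrt\lambda$. If $Q\ge1$, apply Lemma 4.5 to $Q'=\min(Q,N)$ of these indices:

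$$
\tau^2\lambda\le o(1)\log(em/Q').
$$

So for every fixed $L>0$, we eventually have $Q'\le me^{-L\lambda}<N$. It follows that $Q=o(me^{-\beta'\lambda})$.

At every other index, $\big||h_j|^2-|b_j|^2\big|\le\tau|b_j|^2+2\tau\lambda$. Put $\gamma=(1+\kappa)^{-2}$. By (4), at these indices the event $\{\tilde\kappa_j\ge\kappa\}$ lies between the two events

$$
\big\{\gamma(1\mp\tau)|b_j|^2-y_j\ge(\kappa\pm2\gamma\tau)\lambda\big\}.
$$

Take complements if $\kappa<0$. In either case

$$
\mathcal N^--Q\le\mathcal N(\kappa)\le\mathcal N^++Q,
$$

where $\mathcal N^\pm$ are binomial variables with $m$ trials. By Lemma B.3, their success probabilities decay exponentially in $\lambda$, with exponents that tend to $J(\kappa)$ as $\tau\to0$. For small $\tau$ we therefore have

$$
\mathbb E\mathcal N^+=o(me^{-\beta\lambda}),\qquad me^{-\beta'\lambda}=o(\mathbb E\mathcal N^-).
$$

Chernoff's bounds give (i) and (iii). Markov's inequality gives (ii), since in that case the integer $Q$ vanishes. $\square$

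### A.7. Proof of Lemma 4.8

We first show that, with probability tending to one,

$$
\max_j\|z^{\{j\}}-x\|\le(1+o(1))\,\sigma/\sqrt\lambda .
$$

Let $z=z^{\{j\}}$, $e=z-x$ and $t=Az$. Let $I\ni j$ cover $z$ and $x$. By Lemma 4.1,

$$
S_{I^c}(z)z=S_{I^c}(x)x+H_0e+o(\|e\|).
$$

Pair the optimality condition for $z$ with $e$. Since $x^*e$ is real, (3) gives

$$
(1-o(1))\|e\|^2\le\|S_{I^c}(x)x\|\,\|e\|-\frac1m\sum_{i\in I\setminus\{j\}}\ell'(r_i(z))\,\Re\big(\overline{(t_i-b_i)}\,t_i\big).
$$

If $|t_i|^2\ge E_i$, both factors in the $i$-th summand are nonnegative. Otherwise the summand is at most $4E_i^2$ in modulus. By (8), the last term, with its sign, is at most $C\lambda^{-3/2}\log^2\lambda=o(1/\lambda)$. Also,

$$
\|S_I(x)x\|\le\frac{C\sqrt n}m\Big(\sum_{i\in I}E_i^3\Big)^{1/2}=o(\lambda^{-1/2}).
$$

It remains to consider $S(x)x=-\frac\sigma m\sum_i\xi_ib_ia_i$. Its component along $x$ has variance $O(1/m)$. Given $(b,\xi)$, the remaining component is complex Gaussian, with variance $\sigma^2m^{-2}\sum_i\xi_i^2|b_i|^2$ in each of $n-1$ coordinates. So $\sqrt\lambda\,\|S(x)x\|\to\sigma$ in probability, and the claimed bound follows.

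By Lemma 4.5 with $T=\{j\}$, we now have

$$
|h_j-b_j|\le o(|b_j|)+w_j,\qquad w_j=(1+o(1))\,\sigma|g_j|/\sqrt\lambda .
$$

Here $g_j=a_j^*v$, where $v$ is the unit vector along the component of $z^{\{j\}}$ orthogonal to $x$. Thus $g_j$ is a standard complex Gaussian, independent of $\xi_j$.

For $s,w\ge0$, maximizing over $s$ gives

$$
\frac{(s+w)^2}{(1+k)^2}-s^2\le\frac{w^2}{k(2+k)},\qquad s^2-\frac{(s-w)_+^2}{(1-k)^2}\le\frac{w^2}{k(2-k)} .
$$

Replacing $s$ by $(1+o(1))s$ inside the fractions on the left changes these bounds by a factor $1+o(1)$. Suppose that $|\tilde\kappa_j|>k$. Apply (4) with $\kappa=\pm k$, and take $s=|b_j|$. We get

$$
k\lambda\le\sigma|\xi_j|+(1+o(1))\frac{\sigma^2|g_j|^2}{k\lambda}\le\frac{k\lambda}2+(1+o(1))\frac{\sigma^2}{k\lambda}\Big(\frac{\xi_j^2}2+|g_j|^2\Big).
$$

Each $\xi_j^2/2+|g_j|^2$ has the Gamma distribution of shape $3/2$. By a union bound, their maximum is at most $(1+o(1))\log m$ with probability tending to one. Hence

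$$
(k\lambda)^2\le(2+o(1))\,\sigma^2(\log n+\log\lambda).
$$

Since $\log\lambda=o(\lambda^2)$, this contradicts $k\lambda\ge(1+\epsilon/2)\sigma\sqrt{2\log n}$. $\square$

## Appendix B: Auxiliary Lemmas

**Lemma B.1.** *Under either noise model and the conventions of Section 4, the following hold with high probability.*

*(a) For every nonempty $I$,*

$$
\|A_I\|^2\le2n+C\psi(|I|),\qquad\sum_{j\in I}E_j\le C\psi(|I|).
$$

*Moreover, $A^*A=m(\mathrm{Id}+o(1))$, and $A_IA_I^*=n(\mathrm{Id}+o(1))$ whenever $|I|\le2N$.*

*(b) With $U_0=\{j:E_j\le\lambda^{1/4}\}$,*

$$
Y_{U_0}=\mathrm{Id}+xx^*+o(1),\qquad S_{U_0}(x)=o(1),\qquad B_{U_0}(x)=H_0+o(1).
$$

*(c) Let $\varphi(t,b,y)$ be one of $|t|^4$, $y|t|^2$, $|t|^2t\bar b$, $yt\bar b$, $|t|^2|b|^2$, $y|b|^2$. Put $K=\lambda^{1/10}$. Define $\varphi_K$ by first projecting $t,b$ onto the disc of radius $K$ and $y$ onto $[-K^2,K^2]$. For each fixed $R_0$, uniformly in $\|z\|\le R_0$,*

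$$
\frac1m\sum_j\varphi_K(a_j^*z,b_j,y_j)=\mathbb E\,\varphi(a_1^*z,b_1,y_1)+o(1).
$$

*Proof.* (a) For $k\le l$, the singular values of a $k\times l$ standard Gaussian matrix lie within $C(\sqrt k+s)$ of $\sqrt l$, with probability at least $1-2e^{-s^2}$. This is [16, Theorem 4.6.1], whose proof also covers complex entries. Apply it to $A$ with $s^2=n$, and to each $A_I$ with $s^2=4\psi(|I|)$. The $E_j$ are independent and subexponential, so

$$
\mathbb P\Big(\sum_{j\in I}E_j>C\psi(|I|)\Big)\le e^{-4\psi(|I|)} .
$$

Now take a union bound, using $\binom mk\le e^{\psi(k)}$ and $\psi(k)\ge\log m$.

(b) For fixed unit vectors, each of the three bilinear forms is an average of independent variables with subexponential norm $O(\lambda^{1/4})$. Bernstein's inequality and a net of size $e^{Cn}$ bound the deviations in operator norm by $C\lambda^{1/4}\lambda^{-1/2}$, with probability $1-Ce^{-n}$. Truncation changes the expectations by $o(1)$. The untruncated expectations are the stated ones, because $\mathbb E[y_j\mid a_j]=|b_j|^2$.

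(c) The function $\varphi_K$ is bounded by $K^4$ and is $CK^3$-Lipschitz in $t$. For real-valued $L$-Lipschitz functions $F_j$ and independent random signs, the vector contraction inequality [17] states that

$$
\mathbb E\sup_t\sum_j\varepsilon_jF_j(t_j)\le\sqrt2L\;\mathbb E\sup_t\sum_j(\varepsilon_j\Re t_j+\varepsilon_j'\Im t_j).
$$

With symmetrization, this bounds the expected supremum of the deviation by $CK^4\lambda^{-1/2}=o(1)$. The bounded differences inequality gives the same bound with probability $1-Ce^{-n}$. Finally, $\mathbb E\varphi_K-\mathbb E\varphi=o(1)$ uniformly in $\|z\|\le R_0$. $\square$

By (a), the $k$-th largest $E_j$ is at most $C\log(em/k)$. Hence, for each fixed $q>0$ and every nonempty $I$,

$$
\frac1m\sum_{j\in I}E_j^q\le C_q\frac{|I|}m\log^q\frac{em}{|I|}. \tag{8}
$$

**Lemma B.2.** *On the event of Lemma B.1, suppose that $w_j\ge0$ and $|u_j|\le w_j|a_j^*v|$ for all $j$. Then*

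$$
\Big\|\frac1m\sum_ju_ja_j\Big\|\le\Big(\frac{2\|w\|_\infty}\lambda+\frac{C\|w\|_2}{\sqrt m}\Big)\|v\| .
$$

*Proof.* By the Cauchy-Schwarz inequality, it suffices to bound the norm of $\frac1m\sum_jw_ja_ja_j^*$. Relabel so that $w_1\ge\dots\ge w_m$, and put $w_{m+1}=0$. Summation by parts and Lemma B.1(a) give

$$
\Big\|\sum_jw_ja_ja_j^*\Big\|\le\sum_k(w_k-w_{k+1})\big(2n+C\psi(k)\big)\le2nw_1+C\sum_kw_k\log\frac{em}k .
$$

Now use $\sum_k\log^2(em/k)\le Cm$. $\square$

**Lemma B.3.** *Assume (P). For $\gamma>0$, put $\Lambda(\theta)=\gamma\theta-\mu(1-e^{-\theta/\mu})$. The equation $\Lambda(\theta)=1$ has exactly two roots $\theta_-<0<\theta_+$. Both are continuous and strictly decreasing in $\gamma$, and $\theta_-\to-\infty$ as $\gamma\to\infty$. For $X=\gamma|b_1|^2-y_1$,*

$$
\mathbb P(\pm X\ge u)=\exp\big(-(|\theta_\pm|+o(1))\,u\big)\qquad\text{as }u\to\infty .
$$

*Proof.* The function $\Lambda$ is strictly convex, vanishes at $0$, and tends to $+\infty$ in both directions. Together with $\partial_\gamma\Lambda=\theta$, this gives the statements about the roots.

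The variable $s=|b_1|^2$ is standard exponential, and $\mathbb E[e^{\theta X}\mid s]=e^{s\Lambda(\theta)}$. So $\mathbb Ee^{\theta X}<\infty$ for $\theta_-<\theta<\theta_+$. Markov's inequality gives the upper bounds.

For the lower bounds, take $\theta=\theta_\pm$. Tilt the conditional law of $X$ by the density $e^{\theta X-s}$, and denote the tilted expectation by $\widetilde{\mathbb E}_s$. Under the tilted law, $X$ has variance $O(s)$ and mean $s\Lambda'(\theta)$, which has the sign of $\theta$. For any Borel set $\mathcal B$,

$$
\mathbb P(X\in\mathcal B)=\int_0^\infty\widetilde{\mathbb E}_s\big[e^{-\theta X}\mathbf 1_{X\in\mathcal B}\big]\,ds .
$$

Fix $\tau>0$ and take $\mathcal B=\pm[u,(1+2\tau)u]$. Integrate only over a unit interval around $s=(1+\tau)u/|\Lambda'(\theta)|$. Chebyshev's inequality gives

$$
\mathbb P(\pm X\ge u)\ge(1-o(1))\,e^{-|\theta|(1+2\tau)u}.
$$

Since $\tau$ is arbitrary, the proof is complete. $\square$

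## References

[1] M. Huang, Asymptotic quadratic convergence of the Gauss-Newton method for complex phase retrieval, arXiv:2406.09903.

[2] B. Gao and Z. Xu, Phaseless recovery using the Gauss-Newton method, *IEEE Trans. Signal Process.* 65 (2017).

[3] C. Ma, X. Liu and Z. Wen, Globally convergent Levenberg-Marquardt method for phase retrieval, *IEEE Trans. Inform. Theory* 65 (2019).

[4] M. Huang and T. Wang, The Gauss-Newton method for phase retrieval from coded diffraction patterns, arXiv:2610.18021.

[5] M. Huang and Z. Xu, Performance bound of the intensity-based model for noisy phase retrieval, arXiv:2004.08764.

[6] G. Huang, S. Li and D. Needell, Stable phase retrieval: optimal rates in Poisson and heavy-tailed models, arXiv:2510.00551.

[7] H. Ramsin and P.-Å. Wedin, A comparison of some algorithms for the nonlinear least squares problem, *BIT* 17 (1977).

[8] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

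[9] K. Liu, Z. Wang and L. Wu, The local landscape of phase retrieval under limited samples, arXiv:2311.15221.

[10] J. Sun, Q. Qu and J. Wright, A geometric analysis of phase retrieval, *Found. Comput. Math.* 18 (2018).

[11] J.-F. Cai, M. Huang, D. Li and Y. Wang, Nearly optimal bounds for the global geometric landscape of phase retrieval, arXiv:2204.09416.

[12] N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu, On robust regression with high-dimensional predictors, *Proc. Natl. Acad. Sci. USA* 110 (2013).

[13] C. Ma, K. Wang, Y. Chi and Y. Chen, Implicit regularization in nonconvex statistical estimation, *Found. Comput. Math.* 20 (2020).

[14] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, *Math. Program.* 176 (2019).

[15] A. Conca, D. Edidin, M. Hering and C. Vinzant, An algebraic characterization of injectivity in phase retrieval, *Appl. Comput. Harmon. Anal.* 38 (2015).

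[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[17] A. Maurer, A vector-contraction inequality for Rademacher complexities, *Algorithmic Learning Theory*, 2016.
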